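\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{assA}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbf E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathsf d}
\title{Identifying a Regression Function from a Categorical Outcome with Unrestricted Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A regression with nonclassical measurement error in the outcome reduces to a regression with an unknown link. The regression function is then identified up to a monotone transformation, and additivity is commonly imposed to remove this ambiguity. The link, however, is an average over the regression error, and we ask whether this fact can replace additivity. We allow an arbitrary measurement mechanism and any error law with a normal component of unknown variance. For monotone mechanisms with response probabilities bounded away from zero, the regression function is identified up to location and scale if and only if the links of the response categories have no common nonlinear entire right factor. Two categories never suffice. Three suffice in leading cases, even with a single regressor of bounded support. For misclassified brackets with normal errors, we show that the local minimax rate is $\sqrt{\log\log n/\log n}$.
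\end{abstract}

\section{Introduction}

Survey answers are often a coarse and distorted record of the quantity that a researcher wishes to explain. \citet{BM} study the regression
\begin{equation}\label{model}
Y^*=g(Z)+U
\end{equation}
when only a measurement $Y$ of the outcome $Y^*$ is available. If $Z$ is independent of $U$ and $\Ex[Y|Y^*,Z]=h(Y^*)$, then
\begin{equation}\label{link}
\Ex[Y|Z=z]=H(g(z)),\qquad H(t)=\Ex[h(t+U)].
\end{equation}
For monotone $h$, this determines $g$ up to a monotone transformation. To recover features such as concavity, they require $g$ to be additive in two groups of regressors. Their argument treats $H$ as an arbitrary increasing function.

We ask whether the particular form of $H$ in \eqref{link} can do the work of additivity. There is reason to doubt it. The function $h$ is unknown and $U$ may have arbitrarily small variance, so every continuous link can be approximated by links of this form. We consider a setting that is especially unfavorable. The outcome takes finitely many values, the probability of each value is an arbitrary function of $Y^*$, and $Z$ may be a scalar that varies over a short interval. Every answer may have probability bounded away from zero at every $Y^*$. Our one distributional assumption is that $U$ has a normal component of positive variance.

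The answer depends on the vector $H=(H_1,\dots,H_J)$ of links for the $J$ response categories. These links are entire functions. We show that $g$ is identified up to location and scale unless $H=\Gamma\circ p$ with $\Gamma$ entire and $p$ a scalar entire function that is not affine. Under monotonicity and positivity the converse holds as well. A binary outcome always admits such a factorization. Three brackets followed by misclassification of full rank do not, provided that $U$ has a light tail. If $U$ is normal and the monotone mechanism stops responding to extreme values of $Y^*$, a factorization exists exactly when the vectors of response probabilities lie on a line.

We then determine how much can be learned from a sample. A sieve minimum distance estimator is consistent whenever $H$ has no such factorization. For misclassified brackets with normal errors it converges at the rate $\sqrt{\log\log n/\log n}$, without using the form of the mechanism. No estimator can improve on this rate locally uniformly at any mechanism whose probabilities are bounded away from zero. Thus the regression error can replace additivity for identification, but it cannot deliver polynomial rates.

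\paragraph{Literature}
Models with an unknown link are usually identified through restrictions on the regression function. \citet{Matzkin} uses shape restrictions such as homogeneity. \citet{Horowitz}, \citet{HM}, \citet{JLL} and \citet[Corollary 2.2]{BM} use additivity, which requires at least two nonconstant components. \citet{Goff} studies ordinal outcomes with heterogeneous reporting functions. We require only that $g$ be continuous, and we restrict the law of $U$ instead.

Other approaches restrict the measurement. \citet{HAS} and \citet{AH} combine restrictions on misreporting with a linear index, and \citet{OS} correct for misclassification using auxiliary variables. \citet{CKK} study invertible transformations of the outcome. \citet{KKMH} identify latent variables from conditional exponential families when the measurement is an injective function plus noise of known law. The injectivity conditions of \citet{HS} cannot hold when a continuous variable is measured on a finite scale. Closer in spirit are \citet{SH}, who identify a model with a mismeasured regressor outside an exceptional family, and \citet{GLL}, who use the growth of entire functions to deal with unknown noise. Both concern additive independent errors. We know of no earlier criterion or rate for an unrestricted categorical measurement.

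Our tools are classical. The factorization of entire functions goes back to \citet{Polya}; see also \citet{Gross}. Lemma \ref{lem:factor} is a variant of the theorem of \citet{ER} on greatest common right factors, and we prove it with the analytic configurations of \citet{Weyl}. The lower bound uses polynomial approximation, which also produces the ratio $\log\log n/\log n$ in \citet{CL}.

Section \ref{sec:id} gives the identification results. Section \ref{sec:est} introduces the estimator and derives the rate. Section \ref{sec:con} concludes, and the Appendix contains the proofs.

\section{Model Setup and Identification}\label{sec:id}

We observe $(Y,Z)$, where $Y\in\{1,\dots,J\}$ measures the outcome in \eqref{model}. A richer measurement can be grouped into categories. Controls $W$ are suppressed, since the results apply conditionally on $W=w$. We write $\Delta$ for the probability simplex in $\R^J$, $|\cdot|$ for the maximum norm, and $\varphi,\Phi$ for the standard normal density and distribution function.

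\begin{assA}[Exclusion Restriction]\label{A1}
There is a measurable function $h:\R\to\Delta$ with $\PP(Y=j|Y^*,Z)=h_j(Y^*)$ for all $j$.
\end{assA}

This is the exclusion restriction of \citet{BM}, applied to the indicator of each category. It places no restriction on the function $h$.

\begin{assA}[Normal Component]\label{A2}
$U$ is independent of $Z$, and $U=U_0+U_1$, where $U_0\sim N(0,\sigma^2)$ with $\sigma>0$ is independent of $U_1$.
\end{assA}

Both $\sigma$ and the law of $U_1$ are unknown. The admissible laws include all finite mixtures of nondegenerate normals, and they are weakly dense in the set of all laws.

\begin{assA}[Regularity]\label{A3}
The support $\mathcal Z$ of $Z$ is connected, $g$ is continuous on $\mathcal Z$, and $Y$ is not independent of $Z$.
\end{assA}

A \emph{structure} consists of $g$, $h$ and a law of $U$ satisfying Assumptions \ref{A1}--\ref{A3}. The law of $Y$ given $Z=z$ is $H(g(z))$, where $H(t)=\Ex[h(t+U)]$. Two structures are therefore observationally equivalent if and only if $\wt H\circ\wt g=H\circ g$ on $\mathcal Z$. We say that $g$ is \emph{identified up to location and scale} if every equivalent structure has $\wt g=ag+b$ with $a\ne0$.

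With $\bar h(y)=\Ex[h(y+U_1)]$, we have $H(t)=\sigma^{-1}\int\bar h(y)\varphi((y-t)/\sigma)\,dy$. Hence $H$ extends to an entire function with values in $\C^J$, and
\begin{equation}\label{growth}
|H(x+iy)|\le e^{y^2/(2\sigma^2)}\qquad\text{for all }x,y\in\R.
\end{equation}
We call $H$ \emph{decomposable} if $H=\Gamma\circ p$ for entire functions $\Gamma:\C\to\C^J$ and $p:\C\to\C$, where $p$ is not affine. The function $\Gamma$ is allowed to be affine. Otherwise we call $H$ \emph{indecomposable}.

Some of our results use two further conditions. They concern the true mechanism only and are never imposed on competing structures.

\begin{assA}[Monotonicity]\label{A4}
For some $v\in\R^J$, the function $v^\top h$ is nondecreasing and nonconstant.
\end{assA}

\begin{assA}[Positivity]\label{A5}
For some $\kappa>0$, we have $h_j(y)\ge\kappa$ for all $j$ and $y$.
\end{assA}

With $v=(1,\dots,J)^\top$, Assumption \ref{A4} is the monotonicity condition of \citet{BM}. Assumption \ref{A5} holds if a positive fraction of respondents answers at random.

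\begin{theo}\label{thm:main}
Suppose that Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] If $H$ is indecomposable, then $g$ is identified up to location and scale.
\item[(ii)] If $H$ is decomposable and Assumptions \ref{A4} and \ref{A5} hold, then $g$ is not identified up to location and scale.
\end{enumerate}
\end{theo}

The criterion involves neither the shape of $g$ nor the number of regressors. In case (i), two points with known and distinct values of $g$, as in Assumption 5(ii) of \citet{BM}, give point identification.

We next give conditions on the primitives. A mechanism is \emph{bracketed} if there are $c_1<c_2$ and $v_1,v_2\in\R^J$ such that
\begin{equation}\label{bracket}
v_i^\top h(y)=1\{y>c_i\},\qquad i=1,2.
\end{equation}
It is \emph{saturating} if $h$ has limits $h_\pm$ at $\pm\infty$ and $|h(y)-h_\pm|=O(e^{-Ay^2})$ as $y\to\pm\infty$ for every $A>0$. This holds if $h$ is constant on each side of a bounded interval, whatever it does inside. Finally, $h$ is \emph{collinear} if some line in $\R^J$ contains $h(y)$ for almost every $y$.

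\begin{theo}\label{thm:prim}
Under Assumptions \ref{A1}--\ref{A4}, each of the following conditions implies that $H$ is indecomposable.
\begin{enumerate}
\item[(i)] $h$ is bracketed and $\Ex[e^{\lambda U}]<\infty$ for every $\lambda>0$.
\item[(ii)] $h$ is saturating and not collinear, and $U_1$ is bounded.
\item[(iii)] $H(t)$ fails to converge as $t\to\infty$ or as $t\to-\infty$.
\end{enumerate}
\end{theo}

\begin{coro}\label{cor}
Suppose that Assumptions \ref{A1}--\ref{A5} hold. If $h$ is collinear, and in particular if $J=2$, then $g$ is not identified up to location and scale. If $h$ is saturating and $U_1$ is bounded, this is the only case in which identification fails.
\end{coro}

\begin{example}[Misclassified Brackets]\label{ex:br}
Suppose that $Y^*$ falls into one of at least three intervals with unknown endpoints. The interval is then misreported according to an unknown stochastic matrix, whose rows are the laws of $Y$ given each interval. If these rows are linearly independent, then \eqref{bracket} and Assumption \ref{A4} hold. So $g$ is identified up to location and scale if, for instance, $U$ is a finite normal mixture. The researcher does not need to know that the mechanism has this form.
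\end{example}

\begin{example}[A Continuous Measurement]
The main simulation design of \citet{BM} has $Y=k(Y^*)+V$, where $U,V$ are independent standard normal variables and $k$ is continuous, piecewise linear, nondecreasing and nonconstant. If $k$ is bounded, group $Y$ into three intervals. The resulting mechanism satisfies Assumption \ref{A4} and condition (ii).

If $k$ is unbounded, the law $P_t$ of $k(t+U)+V$ escapes to infinity as $t$ tends to $\infty$ or to $-\infty$. In that direction choose $t_m$ and disjoint bounded intervals $I_m$ with $P_{t_m}(I_m)>2/3$. Record whether $Y>0$ and whether $Y\in\bigcup_mI_{2m}$. This grouping satisfies Assumption \ref{A4} and condition (iii). In both cases the additive form of the design is not needed for identification under Assumption \ref{A2}.
\end{example}

\begin{example}[Failure with Three Categories]
Let $U,V$ be independent standard normal variables, independent of $Z$, and let
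\[
Y=1+1\{Y^*+V>0\}+1\{Y^*-V>0\}.
\]
Since $U+V$ and $U-V$ are independent, $H=((1-p)^2,\,2p(1-p),\,p^2)$ with $p(t)=\Phi(t/\sqrt2)$. Thus $H$ is decomposable, and it remains so if some respondents answer at random. The mechanism is monotone and not collinear, and it approaches its limits at the rate $O(e^{-y^2/2})$. Hence ``every $A$'' cannot be weakened to ``some $A$'' in the definition of saturation.
\end{example}

\begin{rem}[The Role of Normality]
Suppose that $U_0$ were Laplace with unknown scale, and let Assumption \ref{A5} hold. Take any increasing bijection $m$ of $\R$ with bounded first and second derivatives, and put $\wt H=H\circ m$. For small $b$, the function $\wt h=\wt H-b^2\wt H''$ takes values in $\Delta$, and its convolution with the Laplace law of scale $b$ is $\wt H$. Then $m^{-1}\circ g$ is observationally equivalent to $g$. So it is not enough that the error be nondegenerate, or even that its law be known up to scale.
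\end{rem}

\section{Estimation and Asymptotic Properties}\label{sec:est}

We observe $n$ independent copies of $(Y,Z)$. The regressor has support $[0,1]^{d_z}$ and a fixed density that is bounded away from zero. By rescaling $Y^*$ and replacing $h$ with $\bar h$, we may take $U\sim N(0,1)$, and we do so throughout this section.

\subsection{The Sieve Minimum Distance Estimator}

Let $\|g\|_{\rm Lip}$ be the larger of the supremum norm and the Lipschitz constant of $g$. For fixed $B$, the parameter space is
\[
\Theta=\{(g,h):\ \|g\|_{\rm Lip}\le B,\ h:\R\to\Delta\text{ measurable}\}.
\]
The functions $H\circ g$ generated by $\Theta$ are uniformly bounded and uniformly Lipschitz. We can therefore choose a finite sieve $\mathcal S_n\subset\Theta$ that approximates each of them within $1/n$ in supremum norm. Let $\widehat\pi(z)$ be the vector of response frequencies in the cell containing $z$, for a partition into cubes with side of order $n^{-1/(d_z+2)}$. The estimator is
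\[
(\widehat g,\widehat h)\in\arg\min_{(\wt g,\wt h)\in\mathcal S_n}\|\wt H\circ\wt g-\widehat\pi\|_\infty .
\]

To remove location and scale, let $\phi^\circ$ be the function $\phi$ standardized to mean zero and variance one, with $\phi^\circ=0$ for constant $\phi$. We use the pseudometric
\[
\dd(\phi,g)=\min_\pm\|\phi^\circ\pm g^\circ\|_{L^2(Z)}.
\]
For nonconstant $g$, it lies between $1$ and $\sqrt2$ times $\inf_{a,b}\|g-a\phi-b\|_{L^2(Z)}/\mathrm{sd}(g(Z))$.

\subsection{Convergence Rate}

Fix $(g,h)\in\Theta$ satisfying Assumption \ref{A3}. We measure the ill-posedness of the problem by the modulus
\[
\omega(\delta)=\sup\big\{\dd(\wt g,g):\ (\wt g,\wt h)\in\Theta,\ \|\wt H\circ\wt g-H\circ g\|_\infty\le\delta\big\},
\]
and we set $\varrho(\delta)=\sqrt{\log\log(1/\delta)/\log(1/\delta)}$.

\begin{theo}\label{thm:mod}
The following statements hold as $\delta\to0$, with constants $c,C>0$ that do not depend on $\delta$.
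\begin{enumerate}
\item[(i)] If $H$ is indecomposable, then $\omega(\delta)\to0$.
\item[(ii)] If $h$ is bracketed, then $\omega(\delta)\le C\varrho(\delta)$.
\item[(iii)] If Assumption \ref{A5} holds and $B\ge C_\kappa\|g\|_{\rm Lip}$, where $C_\kappa$ depends only on $\kappa$, then $\omega(\delta)\ge c\varrho(\delta)$.
\end{enumerate}
\end{theo}

Let $\Theta_n$ be the set of $(\wt g,\wt h)\in\Theta$ with $\|\wt H\circ\wt g-H\circ g\|_\infty\le n^{-1/2}$, and put $r_n=\sqrt{\log\log n/\log n}$.

\begin{coro}\label{cor:rate}
If $H$ is indecomposable, then $\dd(\widehat g,g)=o_p(1)$. Under the condition of Theorem \ref{thm:mod}(ii), there is $C<\infty$ such that
\[
\sup_{(\wt g,\wt h)\in\Theta_n}\PP_{\wt g,\wt h}\big(\dd(\widehat g,\wt g)>Cr_n\big)\to0 .
\]
Under the conditions of Theorem \ref{thm:mod}(iii), there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\check g}\ \sup_{(\wt g,\wt h)\in\Theta_n}\PP_{\wt g,\wt h}\big(\dd(\check g,\wt g)>cr_n\big)\ge\frac12,
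\]
where the infimum is over all estimators.
\end{coro}

Both bounds apply to Example \ref{ex:br} when $U$ is normal, all entries of the misclassification matrix are positive and $B$ is large. There $r_n$ is the local minimax rate. The alternative used in the lower bound is, up to scale, approximately $g+cr_ng^2$. The slow rate thus affects the overall curvature of $g$, and it arises however smooth $g$ is.

\section{Conclusion}\label{sec:con}

The link generated by a mismeasured outcome carries information that is lost when it is treated as an arbitrary monotone function. If the regression error has a normal component, three response categories can determine the regression function up to location and scale, and a factorization property tells us when they do. The information is weak, as the logarithmic rate shows. This gives a statistical reason to impose restrictions such as additivity even where identification does not require them.

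Our results have two limits. The matching upper bound is proved for bracketed mechanisms with normal errors, while for other indecomposable links we prove only consistency. Also, the competing mechanisms in Theorems \ref{thm:main}(ii) and \ref{thm:mod}(iii) need not be monotone, so these negative results concern the model with unrestricted $h$. The positive results hold in every submodel.

\appendix
\section{Proofs and Technical Results}

For an entire function $f$, let $M(r,f)=\max_{|s|\le r}|f(s)|$. We call $f$ \emph{real} if it is real on $\R$. Besides elementary complex analysis, we use the following results. See \citet{Polya} and \citet[Chapter 2]{Hayman} for (F1) and (F3), \citet{Levin} for (F2), (F4) and (F5), and \citet[Section 6]{Chirka} for (F6).

\begin{enumerate}
\item[(F1)] There is an absolute constant $c_0\in(0,1)$ such that $M(r,f\circ q)\ge M(c_0M(r/2,q),f)$ for all entire $f,q$ with $q(0)=0$. If $f,q$ are any nonconstant entire functions and $f\circ q$ has finite order, then $q$ has finite order, and either $q$ is a polynomial or $f$ has order zero.
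\item[(F2)] A nonconstant entire function has order at least $1$ if it is bounded on a line, and at least $1/2$ if it is bounded on a half-line.
\item[(F3)] A nonconstant entire function $p$ of finite order satisfies $T(r,p)\le\overline N(r,0)+\overline N(r,1)+O(\log r)$. Here $T$ is the Nevanlinna characteristic and $\overline N(r,w)$ is the integrated counting function of the distinct solutions of $p=w$. Moreover, $\log M(r,p)\le3T(2r,p)$.
\item[(F4)] If $f\not\equiv0$ is entire and $\log M(r,f)=o(r^2)$, then $\log\min_{|s|=r}|f(s)|\ge-o(r^2)$ along some sequence $r\to\infty$.
\item[(F5)] For $w_1,\dots,w_N\in\C$ and $\eta>0$, the set where $\prod_j|w-w_j|<(\eta/e)^N$ can be covered by finitely many discs whose radii sum to at most $2\eta$.
\item[(F6)] Every nonconstant holomorphic germ from $\C$ to $\C^J$ has the form $\beta\circ k$, where $\beta$ is an injective holomorphic germ at $0$ and $k$ is holomorphic. If two injective germs satisfy $\beta_1(w_m)=\beta_2(w_m')$ for nonzero $w_m,w_m'\to0$, then they differ by a biholomorphic change of parameter.
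\end{enumerate}

Lemmas \ref{lem:factor}--\ref{lem:key} are stated and proved after the proofs of the main results.

\begin{proof}[\textsc{Proof of Theorem \ref{thm:main}}]
Part (i). Let $\wt H\circ\wt g=H\circ g$ for a second structure. The function $p$ of Lemma \ref{lem:factor} is affine, so we may take it to be the identity. The lemma then gives an entire function $q$ with
\[
\wt H=H\circ q,\qquad g=q\circ\wt g .
\]
The function $q$ is nonconstant. It is real because it is real on the nondegenerate interval $\wt g(\mathcal Z)$. It remains to show that $q$ is affine.

Fix a nonconstant component $H_j$. It has order at least $1$ by (F2), while $\wt H_j$ has order at most $2$ by \eqref{growth}. By (F1), $q$ is a polynomial. Composition with a polynomial multiplies the order by its degree, so $\deg q\le2$.

Suppose that $q(s)=a(s-s_0)^2+b$ with real $a\ne0$, $b$ and $s_0$. The entire function $f(w)=H_j(aw+b)=\wt H_j(s_0+\sqrt w)$ is bounded by $1$ on $\R$. By \eqref{growth} for $\wt H$, it satisfies
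\[
|f(re^{i\theta})|\le\exp\big(Cr\sin^2(\theta/2)\big).
\]
For $\theta_0\in(0,\pi/2)$ put $\eta=C\sin^2(\theta_0/2)/\sin\theta_0$. Then $f(w)e^{i\eta w}$ is of exponential type and is bounded by $1$ on both edges of the sector $\theta_0\le\arg w\le\pi$. The opening is less than $\pi$, so the Phragm\'en--Lindel\"of principle gives the same bound inside. As $\theta_0\to0$ we have $\eta\to0$. Hence $|f|\le1$ in the upper half-plane, and by reflection on all of $\C$. So $f$ is constant, a contradiction.

Part (ii). Write $H=\Gamma\circ p$ as in Lemma \ref{lem:shape}. The components of $\Gamma$ sum to one and are at least $\kappa$ on $[-1,1]$. Choose $\epsilon\in(0,1]$ such that they are at least $\kappa/2$ on $[-1-\epsilon,1+\epsilon]$. Define
\[
\wt H=\Gamma\circ\big((1+\epsilon)p\big),\qquad m(t)=p^{-1}\big(p(t)/(1+\epsilon)\big),\qquad\wt g=m\circ g .
\]
Then $\wt H\circ\wt g=H\circ g$. The function $m$ is real analytic, nonconstant and bounded on $\R$, so it is not affine on any interval. By Lemma \ref{lem:deconv}, $\wt H$ is the link of a structure once we show that $|\wt H(x+iy)|\le Ce^{Cy^2}$.

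Let $D=|p(x+iy)-p(x)|$. If $D\le1$, then $|(1+\epsilon)p(x+iy)|\le4$ and the bound is immediate. If $D>1$, then $|(1+\epsilon)p(x+iy)-p(x)|\le3D$. Put $q(w)=p(x+w)-p(x)$ and $r=6|y|/c_0$. Schwarz's lemma gives $3D\le c_0M(r/2,q)$. By (F1) and \eqref{growth}, for each $j$,
\[
|\wt H_j(x+iy)|\le M\big(3D,\Gamma_j(p(x)+\cdot)\big)\le M\big(r,H_j(x+\cdot)\big)\le e^{r^2/(2\sigma^2)} .\qedhere
\]
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:prim}}]
Suppose that $H$ is decomposable, and write $H=\Gamma\circ p$ as in Lemma \ref{lem:shape}. Then $H(t)\to\Gamma(\pm1)$ as $t\to\pm\infty$, which contradicts (iii).

Assume (i). Let $S(x)=\PP(U>x)$ and $a=c_2-c_1$. We have $S(c_i-t)=v_i^\top\Gamma(p(t))$, and $v_i^\top\Gamma$ has a zero of some finite order $k_i\ge1$ at $-1$. Letting $t\to-\infty$ shows that $S(x+a)/S(x)^{k_2/k_1}$ has a finite positive limit as $x\to\infty$. If $k_2\le k_1$, iteration gives $S(x)\ge ce^{-Cx}$ for large $x$, which contradicts the moment condition. If $k_2>k_1$, iteration shows that $-\log S(x)$ grows exponentially. This is also impossible, because the normal component implies $S(x)\ge ce^{-Cx^2}$.

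Assume (ii), and rescale so that $\sigma=1$. We first note that $H(\R)$ does not lie on a line. Indeed, suppose that $v^\top H$ is constant. By saturation, the distributional derivative of $v^\top h$ has an entire Fourier transform. This transform vanishes near zero, where the characteristic function of $U$ does not. So $v^\top h$ is constant almost everywhere. Applying this to every $v$ orthogonal to a line containing $H(\R)$ would make $h$ collinear.

Since $U_1$ is bounded, $\bar h$ is saturating with the same limits as $h$. Let $b(y)=\bar h(y)-h_-1\{y\le0\}-h_+1\{y>0\}$. Then $H'=\varphi E$, where
\[
E(t)=h_+-h_-+\int(y-t)\,b(y)\,e^{ty-y^2/2}\,dy .
\]
As $|b(y)|\le C_Ae^{-Ay^2}$ for every $A$, the function $E$ is entire and $\log M(r,E)=o(r^2)$.

The components of $\Gamma'$ span a real vector space of dimension at least two. For each $w\in\{0,1\}$ we can therefore choose $v\in\R^J$ with $v^\top\Gamma'(w)=0$ and $v^\top\Gamma'\not\equiv0$. The identity
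\[
(v^\top\Gamma')(p)\,p'=\varphi\,v^\top E
\]
shows that $v^\top E\not\equiv0$ and that $v^\top E$ vanishes at every solution of $p=w$. Jensen's formula gives $\overline N(r,w)=o(r^2)$. Since $p$ has finite order by (F1), it follows from (F3) that $\log M(r,p)=o(r^2)$.

On the other hand, $|H'(x)|\le e^{-x^2/3}$ for large real $x$, and hence $|\Gamma(p(x))-\Gamma(1)|\le e^{-x^2/3}$ for large $x$. Near $w=1$ we have $|\Gamma(w)-\Gamma(1)|\ge c|w-1|^k$ for some integer $k\ge1$. Thus $|p(x)-1|\le Ce^{-x^2/(3k)}$ for all large $x$. This contradicts (F4) applied to $p-1$.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{cor}}]
If $h$ is collinear, then $H=v_0+v_1p$ for vectors $v_0,v_1$ and a scalar entire function $p$. This $p$ is nonconstant and bounded on $\R$, so it is not affine, and Theorem \ref{thm:main}(ii) applies. The second claim follows from Theorems \ref{thm:prim}(ii) and \ref{thm:main}(i).
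\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:mod}}]
Part (i). Take any sequence $(g_k,h^{(k)})$ in $\Theta$ with $H^{(k)}\circ g_k\to H\circ g$ uniformly. Along a subsequence, $g_k\to\wt g$ uniformly and $h^{(k)}\to\wt h$ in the weak-star topology of $L^\infty(\R)$, with $(\wt g,\wt h)\in\Theta$. The links converge pointwise and are uniformly Lipschitz, so $\wt H\circ\wt g=H\circ g$. By Theorem \ref{thm:main}(i), $\wt g=ag+b$ with $a\ne0$. Hence $\dd(g_k,g)\to0$ along the subsequence, which proves the claim.

Part (ii). Constants depend only on $g$, $h$ and $B$. Let $(\wt g,\wt h)$ be admissible in the definition of $\omega(\delta)$. Put $u=v_1^\top\wt H$, $v=v_2^\top\wt H$ and $a=c_2-c_1$. Then $|u(x+iy)|+|v(x+iy)|\le Ce^{y^2/2}$, and
\[
|u\circ\wt g-\Phi(g-c_1)|+|v\circ\wt g-\Phi(g-c_2)|\le C\delta .
\]
Let $I\subset[-B,B]$ be the range of $\wt g$, which is an interval. For small $\delta$, the values of $u$ on $I$ lie in a fixed compact subset of $(0,1)$. Since $u'$ is bounded on $|y|\le1$, the function $m=\Phi^{-1}\circ u$ is holomorphic and bounded by a constant on a complex neighborhood of $I$ of fixed width. Moreover,
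\begin{equation}\label{mfit}
\|m\circ\wt g-(g-c_1)\|_\infty\le C\delta,\qquad\sup_I|v-\Phi(m-a)|\le C\delta .
\end{equation}
As $g$ is nonconstant, the oscillation of $m$ on $I$ is bounded below. So the length of $I$ is bounded below, and $|m'|\ge2\gamma$ at some point of $I$ for a constant $\gamma>0$. The two-constants theorem now gives $|v-\Phi(m-a)|\le C\delta^c$ on the neighborhood of half the width.

Lemma \ref{lem:key} therefore applies, after translation and with $C\delta^c$ in place of $\delta$, at every $s\in I$ with $|m'(s)|\ge\gamma$. It yields $|m''(s)|\le C\varrho(\delta)$ at such points. For small $\delta$ we have $2BC\varrho(\delta)<\gamma$, so $|m'|$ cannot fall from $2\gamma$ to $\gamma$ within $I$. The bound on $m''$ thus holds on all of $I$. By \eqref{mfit}, $g$ is uniformly within $C\varrho(\delta)$ of an affine function of $\wt g$.

Part (iii). Put $R=1/\varrho(\delta)$ and $N=\lceil100R^2\rceil$. Let $T$ be the Taylor polynomial of $H$ of degree $N$ at zero. It is real and its components sum to one. By \eqref{growth} and Cauchy's estimate, the $k$th Taylor coefficient of $H$ is at most $(e/k)^{k/2}$ in norm. Hence, for large $R$,
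\begin{equation}\label{taylor}
\sup_{|t|\le3R}|H(t)-T(t)|\le2^{-N},\qquad\sup_{|t|\le B}|H(t)-T(t)|\le(B/R)^N\le\delta .
\end{equation}
Define
\[
q(s)=R\sin(\pi/4+s/R)-R/\sqrt2,\qquad F=T\circ q .
\]
Let $s=x+iy$. If $|y|\le R$, then $|q(s)|\le3R$ and $|\mathrm{Im}\,q(s)|\le2|y|$, so $|F(s)|\le2e^{2y^2}$. If $|y|>R$, then $|q(s)|\le3Re^{|y|/R}$. A polynomial of degree $N$ satisfies $M(\lambda r,T)\le\lambda^NM(r,T)$ for $\lambda\ge1$, so in this case
\[
|F(s)|\le2e^{9R^2/2}e^{N|y|/R}\le2e^{106y^2}.
\]
On $\R$, the components of $F$ sum to one and are at least $\kappa-2^{-N}\ge\kappa/2$. By Lemma \ref{lem:deconv}, there is $\sigma_0>0$, depending only on $\kappa$, such that $\wt H(s)=F(\sigma_0s)$ is the link of some $\wt h:\R\to\Delta$ under standard normal errors.

Use the branch of $q^{-1}$ through the origin to define
\[
\wt g=\sigma_0^{-1}q^{-1}\circ g=\sigma_0^{-1}\big(\sqrt2\,g+g^2/R+O(R^{-2})\big),
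\]
where the remainder is uniform. For large $R$ we have $\|\wt g\|_{\rm Lip}\le2\|g\|_{\rm Lip}/\sigma_0$. Thus $(\wt g,\wt h)\in\Theta$ if we set $C_\kappa=2/\sigma_0$. Also $\wt H\circ\wt g=T\circ g$ is within $\delta$ of $H\circ g$ by \eqref{taylor}. The range of $g$ is a nondegenerate interval, so $g^2$ is not in the span of $1$ and $g$ in $L^2(Z)$. Therefore $\dd(g,\wt g)\ge c/R$.
\end{proof}

\begin{proof}[\textsc{Proof of Corollary \ref{cor:rate}}]
Let $\delta_n=n^{-1/(d_z+3)}$. With probability tending to one, every cell contains at least $cn^{2/(d_z+2)}$ observations. The bias within a cell is $O(n^{-1/(d_z+2)})$. Hoeffding's inequality and a union bound give $\|\widehat\pi-\wt H\circ\wt g\|_\infty\le\delta_n$ with $\PP_{\wt g,\wt h}$-probability tending to one, uniformly over $\Theta$. On this event, and for $(\wt g,\wt h)\in\Theta_n$, both $\widehat H\circ\widehat g$ and $\wt H\circ\wt g$ are within $4\delta_n$ of $H\circ g$. Hence $\dd(\widehat g,\wt g)\le2\omega(4\delta_n)$. Since $\varrho(4\delta_n)\asymp r_n$, the first two claims follow.

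Theorem \ref{thm:mod}(iii) with $\delta=n^{-2}$ provides $(\wt g,\wt h)\in\Theta_n$ with $\dd(\wt g,g)>2cr_n$ for some $c>0$. The laws of the sample under $(g,h)$ and $(\wt g,\wt h)$ differ by at most $J/n$ in total variation. No estimate is within $cr_n$ of both $g$ and $\wt g$. So the two error probabilities sum to at least $1-J/n$.
\end{proof}

\begin{lem}\label{lem:factor}
Let $H:\C\to\C^J$ be real, entire and nonconstant. There are real entire functions $\Gamma,p$ with $H=\Gamma\circ p$ and the following property. Suppose that $\wt H$ is entire, that $g,\wt g$ are continuous complex-valued functions on a connected space, that $g$ is nonconstant, and that $\wt H\circ\wt g=H\circ g$. Then there is an entire function $q$ with
\[
\wt H=\Gamma\circ q,\qquad q\circ\wt g=p\circ g .
\]
Moreover, $p$ is affine if and only if $H$ is indecomposable.
\end{lem}

\begin{proof}
A \emph{branch} is an injective holomorphic germ $\beta:(\C,0)\to\C^J$, taken up to biholomorphic changes of parameter fixing $0$. Its \emph{center} is $\beta(0)$. For each injective holomorphic $\beta$ on a disc, declare the map from $w$ to the branch of $\beta(w+\cdot)$ to be a chart on the set of all branches. These charts are holomorphically compatible. The center map is holomorphic and locally injective. The space is Hausdorff: branches with different centers are separated by the center map, and distinct branches with the same center have disjoint charts by (F6).

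By (F6), a nonconstant entire map $F$ determines a branch $F^\sharp(t)$ with center $F(t)$ at each $t$, and $F^\sharp$ is holomorphic. Let $X$ be the connected component containing $H^\sharp(\C)$. This Riemann surface is not compact, since the center map is nonconstant. Its universal cover is not the disc, by Liouville's theorem applied to a lift of $H^\sharp$. By uniformization, the universal cover is $\C$. Let $p:\C\to\C$ be a lift of $H^\sharp$, and let $\Gamma$ be the covering map followed by the center map. Then $H=\Gamma\circ p$.

Complex conjugation induces an antiholomorphic involution of $X$ that fixes $H^\sharp(\R)$ pointwise. Its lift fixing $p(0)$ has the form $w\mapsto a\bar w+b$. By uniqueness of lifts, this map fixes every point of $p(\R)$, so its fixed set is a line. After an affine change of coordinate the line is $\R$. Then $p$ is real, and so is $\Gamma$, which is real on the interval $p(\R)$.

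Now let $\wt H\circ\wt g=H\circ g$. The range of $g$ is uncountable and the fibers of $H$ are discrete, so $\wt H$ is nonconstant. The set $\{(t,s)\in\C^2:H(t)=\wt H(s)\}$ has only countably many isolated points. Hence some $(g(z_0),\wt g(z_0))$ is not isolated in it. Since the fibers of both maps are discrete, (F6) gives $H^\sharp(g(z_0))=\wt H^\sharp(\wt g(z_0))$.

The set where $H^\sharp\circ g=\wt H^\sharp\circ\wt g$ is closed by the Hausdorff property. It is open because the center map is locally injective. So it is the whole space. In particular $\wt H^\sharp$ maps into $X$. Let $q$ be its lift with $q(\wt g(z_0))=p(g(z_0))$. Then $\wt H=\Gamma\circ q$, and uniqueness of lifts gives $q\circ\wt g=p\circ g$.

If $H$ is indecomposable, then $p$ is affine by definition. Conversely, let $H=\Gamma_1\circ p_1$. Apply the property just proved on the space $\C$, with $g$ the identity, $\wt g=p_1$ and $\wt H=\Gamma_1$. This gives $p=q\circ p_1$. If $p$ is affine, then $p_1$ is injective and hence affine.
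\end{proof}

\begin{lem}\label{lem:shape}
Let Assumptions \ref{A1}--\ref{A4} hold and let $H$ be decomposable. Then $H=\Gamma\circ p$ for real entire functions $\Gamma,p$ with $p'>0$ on $\R$ and $p(\R)=(-1,1)$.
\end{lem}

\begin{proof}
Take $\Gamma,p$ from Lemma \ref{lem:factor}, so that $p$ is not affine. With $v$ from Assumption \ref{A4}, the function $v^\top\bar h$ is nondecreasing and nonconstant. Hence $v^\top H'>0$ on $\R$, and $p'$ has no real zero. If $p$ were a polynomial, it would have odd degree at least $3$. Then $v^\top\Gamma$ would be bounded on $p(\R)=\R$ and have order at most $2/3$, contrary to (F2). So $v^\top\Gamma$ has order zero by (F1). By (F2) it is not bounded on a half-line, and therefore the interval $p(\R)$ is bounded. A real affine change of $p$ completes the proof.
\end{proof}

The next lemma is a form of the classical inversion of the Weierstrass transform; see \citet{HW}.

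\begin{lem}\label{lem:deconv}
Let $F:\C\to\C^J$ be real and entire with $|F(x+iy)|\le C_0e^{C_0y^2}$. Suppose that on $\R$ its components sum to one and are at least $\kappa'>0$. There are $\sigma_0>0$, depending only on $C_0$ and $\kappa'$, and a measurable $\wt h:\R\to\Delta$ such that $F(t)=\Ex[\wt h(t+\sigma_0\xi)]$ for real $t$, where $\xi\sim N(0,1)$.
\end{lem}

\begin{proof}
Let $\xi'$ be an independent copy of $\xi$ and put $\wt h(x)=\Ex[F(x+i\sigma_0\xi')]$. For small $\sigma_0$ this is well defined. It is real by symmetry, and its components sum to one. Cauchy's estimate gives $|F'(x+iy)|\le C_0e^{C_0(|y|+1)^2}$. Hence $\sup_\R|\wt h-F|\le C\sigma_0$, with $C$ depending only on $C_0$. Choosing $\sigma_0\le\kappa'/C$ makes $\wt h$ take values in $\Delta$. Finally, $\xi+i\xi'$ has a rotation invariant law, so the mean value property gives $\Ex[F(t+\sigma_0(\xi+i\xi'))]=F(t)$.
\end{proof}

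\begin{lem}\label{lem:key}
Fix positive constants $a,\gamma,\rho_0,C_0$. Let $u,v$ be entire with $|u(s)|+|v(s)|\le C_0e^{C_0|s|^2}$. Suppose that $m$ is holomorphic on $|s|\le\rho_0$ and satisfies there
\[
|m|\le C_0,\qquad u=\Phi(m),\qquad|v-\Phi(m-a)|\le\delta .
\]
If $|m'(0)|\ge\gamma$ and $\delta\le\delta_0$, then $|m''(0)|\le C\varrho(\delta)$. Here $\delta_0>0$ and $C$ depend only on the fixed constants.
\end{lem}

\begin{proof}
The function $m$ need not extend beyond a small disc. We replace it by a meromorphic function $\mu$, bound $\mu$ on most of a disc of radius $R\asymp1/\varrho(\delta)$, and apply Cauchy's formula.

\emph{Step 1: a meromorphic substitute.} Put
\[
f_1=u',\quad f_2=v',\quad f_3=f_1f_2'-f_1'f_2,\qquad\psi=\frac{af_1^2f_2}{f_3},\qquad\mu=-\frac{\psi'}{f_1}.
\]
Then $f_3^2\mu$ is a polynomial in derivatives of $u$ and $v$. Consequently
\begin{equation}\label{ode}
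\mu\mu'+\frac{\psi'}{\psi}=\frac{F}{f_1f_2f_3^5},
\end{equation}
where $F$ is also a fixed polynomial in these derivatives. Thus $F,f_1,f_2,f_3$ are entire and bounded by $Ce^{C|s|^2}$.

If $v$ were exactly $\Phi(m-a)$, we would have $f_2/f_1=e^{am-a^2/2}$ and $f_3=am'f_1f_2$. This would give $\psi=\varphi(m)$, $\mu=m$ and $F=0$. By Cauchy's estimates there is therefore a constant $\rho\in(0,1)$ such that, for small $\delta$,
\begin{equation}\label{local}
|f_1|,|f_2|,|f_3|\ge c,\qquad|\mu-m|\le C\delta,\qquad|F|\le C\delta\qquad\text{on }|s|\le2\rho .
\end{equation}

\emph{Step 2: the numerator is small.} For a large constant $\Lambda$ to be chosen, define $R$ and $\ell$ by
\[
\log(1/\delta)=\Lambda R^2\log(4R/\rho),\qquad\ell(s)=R^2\log(4R/|s|).
\]
Then $R\asymp1/\varrho(\delta)$ for fixed $\Lambda$, and $\ell(s)\ge R^2$ for $|s|\le R$. The constants in Steps 2 and 3 do not depend on $\Lambda$. Hadamard's three circles theorem, with radii $\rho$ and $4R$, gives
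\begin{equation}\label{num}
\log|F(s)|\le-(\Lambda-C)\,\ell(s)\qquad\text{for }\rho\le|s|\le R .
\end{equation}

\emph{Step 3: the denominator is rarely small.} By Jensen's formula, $f_1f_2f_3$ has $N\le CR^2$ zeros $\alpha_1,\dots,\alpha_N$ in $|s|\le2R$, counted with multiplicity. Let $P_i(s)=\prod(1-s/\alpha)$, where the product is over the zeros of $f_i$ in that disc. We have $|P_i|\ge1$ on $|s|=4R$, so $|f_i/P_i|\le e^{CR^2}$ on $|s|\le4R$. The quotient has no zeros in $|s|\le2R$. The Borel--Carath\'eodory inequality now yields
\begin{equation}\label{fac}
f_i=f_i(0)P_ie^{k_i},\qquad k_i(0)=0,\qquad|k_i|\le CR^2\quad\text{on }|s|\le R .
\end{equation}
In particular $|P_i|\le e^{CR^2}$ on $|s|\le R$.

Apply (F5) in the variable $w=s^{-3}$, with $w_j=\alpha_j^{-3}$ and $\eta=R^{-3}/10$. Enlarge the discs slightly and merge any that meet. We obtain disjoint closed discs, with radii summing to at most $R^{-3}/4$, such that
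\begin{equation}\label{cartan}
\prod_{i=1}^3\prod_{\zeta^3=1}|P_i(\zeta s)|=|s|^{3N}\prod_{j=1}^N|w-w_j|\ge\Big(\frac{|s|}{4R}\Big)^{3N}
\end{equation}
whenever $w$ is outside their interiors. By the minimum modulus principle, we may discard every disc that contains no $w_j$. Since all $|\alpha_j|>2\rho$, the remaining discs lie in $|w|<\rho^{-3}$ for large $R$.

Choose a circle $|w|=R_0^{-3}$, with $R^{-3}\le R_0^{-3}\le2R^{-3}$, that meets none of the discs. Each disc in $|w|>R_0^{-3}$ has as its preimage three disjoint closed Jordan regions in $\rho<|s|<R_0$. Call these regions \emph{holes}, and let $\Omega$ be the disc $|s|\le R_0$ with their interiors removed. The functions $f_i$ have no zeros on $\Omega$. Each of the nine factors on the left of \eqref{cartan} is at most $e^{CR^2}$, so each is at least $e^{-C\ell(s)}$ on $\Omega$. Together with \eqref{fac}, this gives
\begin{equation}\label{den}
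\big|\log|f_i(s)|\big|\le C\ell(s)\qquad\text{for }s\in\Omega,\ |s|\ge\rho .
\end{equation}
Since $|ds|=|s|^4|dw|/3$, the union $\mathcal H$ of the boundaries of the holes satisfies
\begin{equation}\label{length}
\int_{\mathcal H}|s|^{-4}\,|ds|\le CR^{-3}.
\end{equation}

\emph{Step 4: a bound for $\mu$.} By \eqref{local}, \eqref{num} and \eqref{den}, we can fix $\Lambda$ so that, for small $\delta$, the right side of \eqref{ode} is at most $e^{-R^2}$ in modulus throughout $\Omega$.

Let $s\in\partial\Omega$. The map $s\mapsto s^{-3}$ sends rays from the origin injectively to rays. So the segment $[0,s]$ meets each hole in a connected set, possibly empty. Replace each portion that crosses a hole by a boundary arc of that hole. The resulting path lies in $\Omega$ and has length at most $CR$ by \eqref{length}.

Along this path, the argument of each factor $1-(\cdot)/\alpha_j$ changes by at most $3\pi$. Indeed, it changes by at most $\pi$ along the straight segment. Only the detour at the hole containing $\alpha_j$ can alter this value, and it does so by at most $2\pi$. If $\alpha_j$ lies on the segment, the bound follows by moving $\alpha_j$ slightly. By \eqref{fac} and \eqref{den}, each $\log f_i$ therefore changes by at most $C\ell(s)$ along the path, and so does $\log\psi$.

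The left side of \eqref{ode} is the derivative of $\mu^2/2+\log\psi$. Integrating along the path and using $|\mu(0)|\le C$, we obtain
\[
|\mu(s)|\le C\sqrt{\ell(s)}=CR\sqrt{\log(4R/|s|)}\qquad\text{on }\partial\Omega .
\]
In particular $|s\mu(s)|\le CR^2$ on $\partial\Omega$.

\emph{Step 5: conclusion.} The function $\mu$ is holomorphic near $\Omega$. The bound \eqref{length} also holds for the outer circle, since $R_0\ge R/2$. Cauchy's formula gives
\[
|\mu''(0)|\le\frac1\pi\int_{\partial\Omega}|s\mu(s)|\,|s|^{-4}\,|ds|\le\frac CR .
\]
By \eqref{local}, $|m''(0)-\mu''(0)|\le C\delta$, which completes the proof.
\end{proof}

\end{document}
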